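# The exact worst-case number of steps of the *gen*-OMP algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine, for every value of the curvature ratio ρ < 1, the optimal constant in the number of steps that generalized Orthogonal Matching Pursuit needs to compete with a point having M non-zero coordinates. The algorithm reaches the value of any such point, with no error term, within ⌈2M/(1−√(1−ρ))⌉ steps. No smaller constant is possible for any ρ ∈ (0,1), even for noiseless least squares with unit columns. The upper bound comes from a Lyapunov function for a flow on paraboloids, and the lower bound from a contractive rational 2×2 matrix function.

## 1. Introduction

Orthogonal Matching Pursuit (OMP) builds a sparse model one feature at a time and refits all coefficients after each addition. Its version for convex objectives is called *gen*-OMP. Zhang [14] showed that, under conditions of restricted isometry (RIP) type [2], it nearly attains the value of an M-sparse point after a number of steps proportional to M. Lozano, Nowicki and Świrszcz [8] lowered the constant of proportionality by comparing the algorithm with a piecewise affine map of an interval. The purpose of this paper is to find the best possible constant, as a function of the curvature ratio ρ of the objective.

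Those two arguments estimate the progress of each step from the lower bound on the objective supplied by the current iterate. Here we keep an average of the lower bounds supplied by all earlier iterates. We test this average at the target, and also at the later iterates of the algorithm. The second test is what produces the exact constant.

Averaging quadratic lower bounds is familiar from estimate sequences [9] and from [4]. Minimizing such a bound over a support is the dual step behind Boolean relaxations [10]. Inequality (1.5) below has the form of the Lagrangian guarantees of [6]. The one-step descent estimate is standard [11, 14].

The present section contains the definitions and the statements. Section 2 proves Theorem 1.1, which concerns sequences of paraboloids and does not mention the algorithm. Section 3 applies it to *gen*-OMP and proves the upper bound, Theorem 1.2. Section 4 proves the matching lower bound, Theorem 1.3.

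### 1.1. Chains of paraboloids

We write ‖·‖ for the Euclidean norm and ‖x‖₀ = |supp(x)|. The vector $x_{|F}$ agrees with x on F and vanishes elsewhere.

Fix a finite set I and constants 0 < ρ ≤ 1 and 0 ≤ ϑ < 1, and put ν = ϑ/(1−ϑ). The main theorems use only ϑ = ν = 0; positive ϑ is needed in Proposition 3.2. A *paraboloid* with coefficients $D\in\mathbb R$ and $H\in\mathbb R^I$ is the function

$$P(y,v)=D-2H\cdot y+\|y\|^2+\nu\|H-v\|^2,\qquad y,v\in\mathbb R^I .$$

Convex combinations of paraboloids are paraboloids.

Consider sets $F_0\subset\dots\subset F_n\subset I$ with $|F_{k+1}\setminus F_k|=1$, vectors $h_0,\dots,h_n\in\mathbb R^I$ and numbers $q_0,\dots,q_n$, where n ≥ 1. Put $x_k=(h_k)_{|F_k}$, and for k < n put $\gamma_k=\max_{i\in I\setminus F_k}|(h_k)_i|$. Let $P_k$ be the paraboloid with coefficients $q_k+\|x_k\|^2$ and $h_k$. We call these data a *chain* if

$$\gamma_k>0\quad\text{and}\quad q_{k+1}\le q_k-\rho\gamma_k^2\qquad(0\le k<n),\tag{1.1}$$

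$$P_j(x_k,h_k)\le q_k\qquad(0\le j\le k\le n).\tag{1.2}$$

**Theorem 1.1.** *Let 0 < η < 1 and η² ≥ ϑ. For a chain set*

$$\beta=\frac{\tfrac14(1-\vartheta)\rho(1+\eta)^2-\eta^2+\vartheta}{1-\eta^2},\qquad \Gamma_*=\frac{2}{1+\eta}\min_{k<n}\gamma_k .$$

*Then for all $y,v\in\mathbb R^I$,*

$$\max_{k<n}P_k(y,v)\ \ge\ q_n+\big(\beta n-|\operatorname{supp}(y)\setminus F_0|\big)\,\Gamma_*^2 .$$

### 1.2. The number of steps of *gen*-OMP

Let $\mathcal Q:\mathbb R^d\to\mathbb R$ be convex and differentiable. The algorithm starts from a set $F_0\subset\{1,\dots,d\}$. At step k it finds a minimizer x(k) of $\mathcal Q$ among the points supported in $F_k$, with value q(k). It then forms $F_{k+1}$ by adding an index j that maximizes $|\nabla_j\mathcal Q(x(k))|$. If the gradient vanishes, the algorithm stays where it is.

As in [8, 14], let $\rho_s^\pm$ be positive constants such that

$$\rho_s^-\|y-x\|^2\le \mathcal Q(y)-\mathcal Q(x)-\nabla\mathcal Q(x)\cdot(y-x)\le\rho_s^+\|y-x\|^2\tag{1.3}$$

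whenever ‖y−x‖₀ ≤ s. The minimizers x(k) are assumed to exist; by (1.3) this is automatic while $|F_k|\le s$. Given S, set

$$\rho=\frac{\rho_S^-}{\rho_1^+},\qquad \sigma=\sqrt{1-\rho},\qquad C(\rho)=\frac{2}{1-\sqrt{1-\rho}} .\tag{1.4}$$

In terms of the condition number κ = 1/ρ, the last constant is $2\kappa+2\sqrt{\kappa(\kappa-1)}$.

**Theorem 1.2** (Upper bound). *Let $\bar x\in\mathbb R^d$, $\bar F=\operatorname{supp}(\bar x)$ and $M=|\bar F\setminus F_0|$. If S is an integer with $S\ge|\bar F\cup F_0|+C(\rho)M$, then*

$$q(n)\le\mathcal Q(\bar x)\qquad\text{for every } n\ge C(\rho)M .$$

*More precisely, for any n ≥ 1 and any $S\ge|\bar F\cup F_0|+n$,*

$$q(n)\le \mathcal Q(\bar x)+\Big(M-\frac{n}{C(\rho)}\Big)\frac{(1+\sigma)^2}{4\rho_S^-}\,\min_{k<n}\|\nabla\mathcal Q(x(k))\|_\infty^2 .\tag{1.5}$$

**Theorem 1.3** (Lower bound). *Let 0 < ρ < 1 and 0 < t < C(ρ). There is a constant Λ such that for every sufficiently large M there are a square matrix A and a point $\bar x$ with $\|\bar x\|_0=M$ having the following properties.*

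1. *The columns of A have norm one, and $\rho\|v\|^2\le\|Av\|^2\le\Lambda\|v\|^2$ for all v.*
2. *For $\mathcal Q(x)=\|Ax-A\bar x\|^2$ and $F_0=\emptyset$, the algorithm meets no ties in its first ⌈tM⌉ steps, and $q(\lceil tM\rceil)>0=\mathcal Q(\bar x)$.*

Thus, for each fixed ρ ∈ (0,1), the worst-case number of steps is (C(ρ)+o(1))M as M → ∞. Matching an arbitrary sparse point of a convex function has the same constant as recovering a noiseless sparse signal. For classical OMP we obtain an exact threshold.

**Corollary 1.4.** *Let 0 < δ < 1 and t > 0. The following are equivalent.*

1. *For every M, and every matrix A with unit columns such that $\|Av\|^2\ge(1-\delta)\|v\|^2$ whenever ‖v‖₀ ≤ M+⌈tM⌉, OMP recovers every M-sparse $\bar x$ from $A\bar x$ within ⌈tM⌉ steps.*
2. *$t\ge 2/(1-\sqrt\delta)$.*

*Remark 1.5.* Let $\epsilon_S(\bar x)$ be the Euclidean norm of the S largest entries of $\nabla\mathcal Q(\bar x)$. For c > 0, Theorem 1.3 of [8] gives $q(n)\le\mathcal Q(\bar x)+\epsilon_S(\bar x)^2/(c\rho_S^-)$, provided that n and $S-|\bar F\cup F_0|$ are both at least

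$$\frac M\rho\,(2\ln\mu+3\rho+3\ln2),\qquad \mu=(c+2)\Big(c+\frac{2\rho_M^+}{\rho_S^-}\Big).$$

Since μ > 4, this number is at least (4.85/ρ+3)M, whereas C(ρ) = 4/ρ − 2/(1+σ). So Theorem 1.2 has a weaker hypothesis and a stronger conclusion: the logarithm, the constant $\rho_M^+$ and the error term all disappear. In Theorem 1.3 above we have $\epsilon_S(\bar x)=0$, so allowing the error term would not lower C(ρ), whatever the value of c.

*Remark 1.6.* A simpler proof of Zhang's theorem is given in [3], and better constants for least squares in [13]. Somani, Gupta, Jain and Netrapalli [12] proved upper and lower bounds for OMP that agree up to logarithmic factors. An example from [5], discussed in [1], shows that linear growth in the condition number is unavoidable for OMP. Axiotis and Sviridenko [1] attained that order, with arbitrarily small additive error, by a different algorithm. Lin, Mirrokni and Woodruff [7] proved, under a Small-Set Expansion hypothesis, that no polynomial-time algorithm achieves a smaller power of the condition number. None of these results identifies the optimal constant for *gen*-OMP at any ρ < 1.

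*Remark 1.7.* The ratio ρ bounds the curvature from above only along single coordinates. This is why C(ρ) tends to 2 as ρ → 1, although M steps suffice for orthonormal columns. If $\rho_S^+/\rho_S^-$ is bounded as well, Proposition 3.2 gives a smaller constant. For a two-sided RIP constant 1/3 it yields ⌈2.75M⌉ steps, compared with 30M in [14] and ⌈15.4M⌉ in [13]. We do not claim that this refinement is optimal.

## 2. Proof of Theorem 1.1

### 2.1. The averaging flow

Set

$$\alpha=\frac2{1-\eta},\qquad G=\frac{\rho(1+\eta)^2}{4},\qquad w=\frac{\eta^2-\vartheta}{1-\vartheta}.$$

Then α > 2, 0 ≤ w < 1 and

$$2(\alpha-1)=\alpha(1+\eta),\qquad \alpha-2=\alpha\eta,\qquad w+\nu=(1+\nu)\eta^2,\qquad G-w=(1-w)\beta .\tag{2.1}$$

We define a dynamical system whose state consists of a stage k, a paraboloid P with coefficients (D,H), and a level Γ > 0. It starts at k = 0 with $P=P_0$ and $\Gamma=2\gamma_0/(1+\eta)$. At a stage k < n it moves in two phases.

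*Flow.* As long as $\Gamma>2\gamma_k/(1+\eta)$, it follows the equations $\dot\Gamma=-\Gamma$ and $\dot P=\alpha(P_k-P)$. This takes a finite time, possibly zero.

*Jump.* Then k is replaced by k+1, while P and Γ are kept.

The system stops on reaching stage n, and at that moment $\Gamma=\Gamma_*$.

A paraboloid depends affinely on the pair $(D+\nu\|H\|^2,\,H)$. In coefficients the flow therefore reads

$$\dot H=\alpha(h_k-H),\qquad \dot D=\alpha\big(q_k+\|x_k\|^2-D+\nu\|h_k-H\|^2\big).\tag{2.2}$$

**Lemma 2.1.** *Throughout stage k, the paraboloid P is a convex combination of the $P_j$ with j ≤ min(k, n−1). Moreover,*

$$q_k-D\ge\|x_k\|^2-2H\cdot x_k+\nu\|h_k-H\|^2,\tag{2.3}$$

$$|H_i|\le\Gamma\qquad\text{for all } i\notin F_k.\tag{2.4}$$

*Proof.* Flowing for time s replaces P by $e^{-\alpha s}P+(1-e^{-\alpha s})P_k$, which proves the first claim. Averaging (1.2) then gives $P(x_k,h_k)\le q_k$, which is (2.3).

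Inequality (2.4) holds at the start because η < 1, and jumps preserve it. During the flow we have $\alpha\gamma_k\le\alpha(1+\eta)\Gamma/2=(\alpha-1)\Gamma$. For $i\notin F_k$ and $u=\Gamma\mp H_i$ this gives

$$\dot u=(\alpha-1)\Gamma\mp\alpha(h_k)_i-\alpha u\ge-\alpha u .$$

Hence u stays non-negative. □

### 2.2. A Lyapunov function

Fix y, and let $T=\operatorname{supp}(y)\cup F_0$ and $M=|T\setminus F_0|$. Give an index i the weight $w_i=1$ if i ∈ T, and $w_i=w$ otherwise. At stage k define

$$V=D-q_k-\sum_{i\in F_k}w_iH_i^2 .$$

At the start V = 0, because $F_0\subset T$.

**Lemma 2.2** (Flow). *The quantity V/Γ² does not decrease along the flow.*

*Proof.* Write q, x, h, F for $q_k,x_k,h_k,F_k$. Since $h_i=x_i$ for i ∈ F, equation (2.2) gives

$$\begin{aligned}
\Gamma^2\frac{d}{ds}\frac V{\Gamma^2}=\dot V+2V
&=(\alpha-2)(q-D)+\alpha\|x\|^2+\alpha\nu\|h-H\|^2\\
&\quad+\sum_{i\in F}w_i\big(2(\alpha-1)H_i^2-2\alpha H_ix_i\big).
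\end{aligned}$$

Apply (2.3) to the first term, and discard the coordinates of h−H outside F. By (2.1),

$$\dot V+2V\ge\alpha\sum_{i\in F}\Big[(1+\eta)\big(x_i^2+w_iH_i^2+\nu(x_i-H_i)^2\big)-2(\eta+w_i)H_ix_i\Big].$$

If $w_i=1$, the bracket equals $(1+\eta)(1+\nu)(x_i-H_i)^2$.

If $w_i=w$, we use w+ν = (1+ν)η² and its consequence (1+η)ν+η+w = (1+η)(1+ν)η. The bracket then equals $(1+\eta)(1+\nu)(x_i-\eta H_i)^2$. In both cases it is non-negative. □

**Lemma 2.3** (Jump). *If $F_{k+1}=F_k\cup\{i\}$, the jump from stage k increases V/Γ² by at least $G-w_i$.*

*Proof.* At the jump $\gamma_k\ge(1+\eta)\Gamma/2$, so (1.1) gives $q_k-q_{k+1}\ge G\Gamma^2$. The new term $w_iH_i^2$ in the sum is at most $w_i\Gamma^2$ by (2.4). □

### 2.3. End of the proof of Theorem 1.1

Consider the final state, and let $j=|(T\cap F_n)\setminus F_0|$. Put

$$X=D-q_n-\sum_{i\in F_n\cap T}H_i^2,\qquad Y=\sum_{i\in F_n\setminus T}H_i^2 .$$

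Lemmas 2.2 and 2.3, together with (2.1), show that

$$X-wY=V\ge\big(Gn-j-w(n-j)\big)\Gamma_*^2=(1-w)(\beta n-j)\Gamma_*^2 .$$

By (2.3), $q_n-D\ge-\|H_{|F_n}\|^2$, that is, X ≤ Y. Since w ≥ 0, it follows that (1−w)X ≥ X−wY. Hence $X\ge(\beta n-j)\Gamma_*^2$.

The point y is supported in T, and $|T\setminus F_n|=M-j$. Using (2.4), we obtain for every v

$$P(y,v)\ge D-\|H_{|T}\|^2=q_n+X-\sum_{i\in T\setminus F_n}H_i^2\ge q_n+(\beta n-M)\Gamma_*^2 .$$

As P is a convex combination of $P_0,\dots,P_{n-1}$, the theorem follows. □

## 3. The chain generated by *gen*-OMP

### 3.1. From the algorithm to a chain

**Proposition 3.1.** *Let n ≥ 1 and $S\ge|\bar F\cup F_0|+n$. Let either ϑ = 0 or $\vartheta=\rho_S^-/\rho_S^+<1$. For η and β as in Theorem 1.1,*

$$q(n)\le\mathcal Q(\bar x)+\frac{M-\beta n}{(1+\eta)^2\rho_S^-}\,\min_{k<n}\|\nabla\mathcal Q(x(k))\|_\infty^2 .\tag{3.1}$$

*Proof.* If one of these gradients vanishes, then q(n) is the global minimum and (3.1) holds. So assume that none vanishes. The gradient at x(k) is zero on $F_k$, and therefore each of the first n steps adds a new index.

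Dividing $\mathcal Q$ by $\rho_S^-$, we may assume that $\rho_S^-=1$ and $\rho_1^+=1/\rho$. Restrict $\mathcal Q$ to $\mathbb R^I$, where $I=\bar F\cup F_n$. Since |I| ≤ S, inequality (1.3) with s = S holds on all of this subspace.

Define $h(y)=y-\frac12\nabla\mathcal Q(y)$ on $\mathbb R^I$, and take $h_k=h(x(k))$ and $q_k=q(k)$. Then $x_k=x(k)$. The selected index belongs to I, so $2\gamma_k$ is the maximum norm of the full gradient at x(k).

Let j be the index selected at step k, and $\mathbf e_j$ the corresponding unit vector. Then

$$q_{k+1}\le\min_s\mathcal Q(x_k+s\mathbf e_j)\le q_k+\min_s\big(s\nabla_j\mathcal Q(x_k)+s^2/\rho\big)=q_k-\rho\gamma_k^2 ,$$

which is (1.1).

Next we show that

$$P_k(y,h(y))\le\mathcal Q(y)\qquad\text{for all }y\in\mathbb R^I.\tag{3.2}$$

Let $\phi(y)=\mathcal Q(y)-q_k-\nabla\mathcal Q(x_k)\cdot(y-x_k)-\|y-x_k\|^2$. Then φ ≥ 0 by (1.3), and $\nabla\phi(y)=2(h_k-h(y))$. Because $\nabla\mathcal Q(x_k)\cdot x_k=0$, inequality (3.2) is equivalent to

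$$\phi(y)\ge\tfrac\nu4\|\nabla\phi(y)\|^2 .$$

This is clear if ϑ = 0. Otherwise $\rho_S^+-1=1/\nu$, and (1.3) gives $0\le\phi(y+u)\le\phi(y)+\nabla\phi(y)\cdot u+\|u\|^2/\nu$. The choice $u=-\frac\nu2\nabla\phi(y)$ proves the claim. This last step is the usual co-coercivity argument [9].

Taking for y the iterates in (3.2) gives (1.2), so we have a chain. Now apply Theorem 1.1 with $y=\bar x$ and $v=h(\bar x)$. By (3.2) its left-hand side is at most $\mathcal Q(\bar x)$, and (3.1) follows. □

### 3.2. Proof of Theorem 1.2

Take ϑ = 0. For ρ < 1 choose η equal to

$$\eta_\rho=\frac{1-\sigma}{1+\sigma}.$$

Then 1+η = 2/(1+σ) and ρ(1+η)²/4 = η. Consequently

$$\beta=\frac{\eta-\eta^2}{1-\eta^2}=\frac{\eta}{1+\eta}=\frac{1-\sigma}2=\frac1{C(\rho)},$$

and (3.1) becomes (1.5). For ρ = 1 we have β = (1+3η)/(4+4η), and (1.5) follows by letting η → 1.

If M ≥ 1, the first assertion follows from (1.5) at n = ⌈C(ρ)M⌉, because q is non-increasing. If M = 0, then already $q(0)\le\mathcal Q(\bar x)$. □

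### 3.3. Using an upper bound on the curvature

**Proposition 3.2.** *Suppose that ρ < 1 and $\vartheta=\rho_S^-/\rho_S^+<1$. The first assertion of Theorem 1.2 remains true when C(ρ) is replaced, in both places, by the smaller constant*

$$C(\rho,\vartheta)=\begin{cases}\dfrac{1+\eta_\rho}{\eta_\rho+\vartheta}&\text{if }\vartheta\le\eta_\rho^2,\\[2ex] \dfrac{4}{\rho(1+\sqrt\vartheta)^2}&\text{if }\vartheta>\eta_\rho^2.\end{cases}$$

*Proof.* Use (3.1) with $\eta=\eta_\rho$ in the first case and $\eta=\sqrt\vartheta$ in the second. In both cases β = 1/C(ρ,ϑ), and we conclude as in Section 3.2. The two expressions agree at $\vartheta=\eta_\rho^2$ and decrease with ϑ, and the first equals C(ρ) at ϑ = 0. So the constant is smaller than C(ρ). □

The value in Remark 1.7 is C(1/2, 1/2) < 2.75. The proposition also shows that Λ in Theorem 1.3 must tend to infinity as t approaches C(ρ).

## 4. Proof of Theorem 1.3

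We build an upper triangular matrix whose columns the algorithm selects in their natural order, although only a proportion close to 1/C(ρ) of them belongs to the target.

Fix $\rho_*\in(\rho,1)$ with $t<C(\rho_*)$, and write $\sigma_*=\sqrt{1-\rho_*}$. Fix also a rational number p ∈ (0,1) with

$$t<1/p<C(\rho_*).$$

### 4.1. A contractive matrix function

Let $\theta=2\sqrt{\rho_*}-1\in(-1,1)$. Take parameters max(θ,0) < r < τ < 1 and 0 < b₀ ≤ 1. The numbers $u_\pm=\big((1\pm r)^2-\rho_*(1\pm\tau)^2\big)^{1/2}$ are then real and positive. Define

$$a(\zeta)=\sqrt{\rho_*}\,\frac{1-\tau\zeta}{1-r\zeta},\qquad \tilde a(\zeta)=\frac{u_-(1+\zeta)+u_+(1-\zeta)}{2(1-r\zeta)},\qquad g(\zeta)=\sqrt{\rho_*}\,\frac{1-\zeta}{1-\theta\zeta},$$

$$b(\zeta)=b_0\,\zeta\,(1-g(\zeta))\,\tilde a(\zeta),\qquad B(\zeta)=\begin{pmatrix}a(\zeta)&0\\ b(\zeta)&g(\zeta)\end{pmatrix}.$$

The function B is analytic on the closed unit disc, and B(0) is $\sqrt{\rho_*}$ times the identity.

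**Lemma 4.1.** *We have ‖B(ζ)‖ ≤ 1 for |ζ| = 1. The parameters r, τ, b₀ can be chosen so that*

$$\frac{b(r)}{a(r)}=\sqrt{\frac{1-p}p}.\tag{4.1}$$

*Proof.* A real polynomial ℓ of degree at most one satisfies

$$|\ell(e^{i\varphi})|^2=\ell(1)^2\cos^2(\varphi/2)+\ell(-1)^2\sin^2(\varphi/2).$$

By the choice of $u_\pm$, it follows that $|a|^2+|\tilde a|^2=1$ on the unit circle. The function 2g−1 = (θ−ζ)/(1−θζ) has modulus one there, so also |g|²+|1−g|² = 1. By the Cauchy–Schwarz inequality,

$$|a\xi_1|^2+|b\xi_1+g\xi_2|^2\le|a\xi_1|^2+|\tilde a\xi_1|^2+|\xi_2|^2=|\xi_1|^2+|\xi_2|^2 .$$

This proves the first claim.

Now take b₀ = 1 and let τ → 1. The ratio b(r)/a(r) tends to

$$r\,(1-g(r))\,\frac{1+r+\sqrt{(1+r)^2-4\rho_*}}{2\sqrt{\rho_*}} .$$

As r → 1, this tends to $(1+\sigma_*)/\sqrt{\rho_*}$. The square of the limit is $(1+\sigma_*)/(1-\sigma_*)=C(\rho_*)-1$, which exceeds 1/p−1. So for suitable r and τ the ratio exceeds the right-hand side of (4.1), and decreasing b₀ gives equality. □

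Fix such parameters and expand

$$R(\zeta)=\sqrt{\rho_*}\,B(\zeta)^{-1}=\sum_{j\ge0}R_j\zeta^j$$

as a power series at 0. Here $R_0$ is the identity. The first row of R is $\big(\frac{1-r\zeta}{1-\tau\zeta},\,0\big)$. Hence the first row of $R_j$ is $(s_j,0)$, where $s_0=1$ and $s_j=(\tau-r)\tau^{j-1}$ for j ≥ 1. In particular,

$$0\le s_j\le\tau^j,\qquad\sum_{i=0}^js_{j-i}\,r^i=\tau^j.\tag{4.2}$$

We also need the polynomial

$$\chi(\zeta)=\frac{(1-r\zeta)(1-\theta\zeta)}{(1-r^2)(1-\theta r)}=\chi_0+\chi_1\zeta+\chi_2\zeta^2 .$$

It satisfies χ(r) = 1, and χa and χb are polynomials of degree at most 3. Put $K_1=|\chi_1|+|\chi_2|$. Choose an integer $L_0\ge4$, and then an integer $L>L_0$, such that

$$2K_1r^{L_0}\le\frac{1-\tau}2,\qquad\frac{L-L_0}{pL+4}>t.\tag{4.3}$$

All these quantities now stay fixed, and the constants in O(·) may depend on them.

### 4.2. The matrix and the target

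Let m₀ be the denominator of p, and let m be a large multiple of m₀. Choose an m₀-periodic set E ⊂ {1,…,m} with |E| = pm. In $\mathbb R^m$ put

$$e=(1,\dots,1)^T,\qquad f=\frac{\mathbf 1_E-pe}{\sqrt{p(1-p)}},$$

and let U be the m×2 matrix with columns e and f. Then $U^TU$ is m times the identity. The entries and the partial sums of f are O(1), and

$$e+\sqrt{\tfrac{1-p}p}\,f=\tfrac1p\mathbf 1_E.\tag{4.4}$$

Define a matrix $A^0$ with L×L blocks of size m×m, indexed by 0,…,L−1. Its diagonal blocks are identities, its blocks below the diagonal vanish, and

$$A^0_{n,l}=\tfrac1m\,UR_{l-n}U^T\qquad(n<l).$$

Thus $A^0$ is upper triangular with unit diagonal. Its other entries are O(1/m), so its columns have squared norms 1+O(1/m).

Let J be the shift on $\mathbb R^L$ given by $(J\xi)_n=\xi_{n+1}$, with $\xi_L=0$. Since J is nilpotent, it can be substituted into any power series, and substitution respects products. Substituting entrywise gives operators B(J) and R(J) on $\mathbb R^L\times\mathbb R^L\cong(\mathbb R^2)^L$.

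**Lemma 4.2.** *There is a constant Λ₀, independent of m, such that $\rho_*\|v\|^2\le\|A^0v\|^2\le\Lambda_0\|v\|^2$ for all v.*

*Proof.* Identify ξ with the polynomial $\sum_n\xi_n\zeta^{L-1-n}$. Then B(J) is multiplication by B followed by deletion of the terms of degree at least L. By Parseval's identity and Lemma 4.1, ‖B(J)‖ ≤ 1. Since $B(J)R(J)\xi=\sqrt{\rho_*}\,\xi$, we get $\|R(J)\xi\|^2\ge\rho_*\|\xi\|^2$.

The matrix $A^0$ maps $(U\xi_n)_n$ to $(U(R(J)\xi)_n)_n$, and it is the identity on the orthogonal complement of these vectors. The lemma follows with $\Lambda_0=\max(1,\|R(J)\|^2)$. □

Let $\omega=(1,r,\dots,r^{L-1})$ and $c=\chi(J)\omega$. Then

$$c_n=r^n\quad(n\le L-3),\qquad|c_n-r^n|\le K_1r^L\quad(n=L-2,\ L-1).\tag{4.5}$$

Let $y\in\mathbb R^{Lm}$ be the vector with blocks $c_ne$, and let $z=(A^0)^{-1}y$.

**Lemma 4.3.** *We have ‖z‖₀ ≤ (pL+3)m.*

*Proof.* By the description of $A^0$ in the preceding proof, block n of $\sqrt{\rho_*}\,z$ is

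$$\big((\chi a)(J)\omega\big)_n\,e+\big((\chi b)(J)\omega\big)_n\,f .$$

For n ≤ L−4 this equals $r^n(a(r)e+b(r)f)$, which is supported in E by (4.1) and (4.4). The last three blocks contribute at most 3m coordinates. □

### 4.3. The trajectory

The first k columns of an invertible upper triangular matrix span the first k coordinate axes. So if OMP has selected exactly those columns, its residual is the response vector with the first k entries set to zero. For the response y we denote this residual by $y^{(k)}$. The gradient of the objective is −2 times the vector of inner products of the residual with the columns.

**Lemma 4.4.** *Let m be large, and let k = nm+i with $0\le n<L-L_0$ and 0 ≤ i < m. The inner product of $y^{(k)}$ with each of the last m−i columns of block n of $A^0$ equals $r^n$. Its inner product with every other column is smaller than $r^n$ in absolute value.*

*Proof.* The first k columns are orthogonal to $y^{(k)}$. The remaining columns of block n give $c_n=r^n$, because the diagonal block is the identity.

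Let l > n, and let $e^{(i)}\in\mathbb R^m$ be the indicator of the first i positions. The inner products with the columns of block l form the vector

$$\sum_{j=n}^lc_j\,(A^0_{j,l})^Te-c_n\,(A^0_{n,l})^Te^{(i)} .$$

We have $U^Te=(m,0)^T$ and $U^Te^{(i)}=(i,O(1))^T$, and the first row of $R_j$ is $(s_j,0)$. Every entry of the vector above therefore equals

$$\sum_{j=n}^ls_{l-j}\,c_j-\frac im\,s_{l-n}\,r^n+O(1/m).$$

By (4.2), (4.3) and (4.5), replacing each $c_j$ by $r^j$ changes this number by at most $2K_1r^L\le\frac{1-\tau}2r^n$. After the replacement, (4.2) shows that the main term is

$$r^n\Big(\tau^{l-n}-\frac im\,s_{l-n}\Big)\in[0,\tau r^n].$$

So each entry has absolute value at most $\frac{1+\tau}2r^n+O(1/m)$. As L is fixed, this is less than $r^n$ for large m. □

### 4.4. End of the proof of Theorem 1.3

It remains to remove the ties and to normalize the columns. Given a large M, let m be the largest multiple of m₀ with (pL+4)m ≤ M. Put K = M−‖z‖₀. By Lemma 4.3, K ≥ m.

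*Removing ties.* Write $A^0_j$ for column j of $A^0$. Choose numbers $\lambda_1>\dots>\lambda_{Lm}>0$, all of the form 1−O(1/m), with $\lambda_j\|A^0_j\|\le1$. Let A′ have the columns $\lambda_jA^0_j$. Then $z'=(A')^{-1}y$ has the same support as z.

Scaling the columns does not change the residuals $y^{(k)}$. By Lemma 4.4, for every $k<(L-L_0)m$, column k+1 is the unique column of A′ with the largest absolute inner product with $y^{(k)}$.

*Normalizing.* Put $\varepsilon_j=(1-\|A'_j\|^2)^{1/2}=O(m^{-1/2})$. Define a K×Lm matrix W as follows. If column j occupies position i in its block, then column j of W has the entry $\varepsilon_j$ in row i and zeros elsewhere. The rows of W have disjoint supports of size at most L, so $\|W\|=O(m^{-1/2})$. Set

$$A=\begin{pmatrix}\mathrm{Id}_K&W\\0&A'\end{pmatrix}.$$

This matrix is upper triangular and has unit columns. In operator norm it differs from $\operatorname{diag}(\mathrm{Id}_K,A^0)$ by $O(m^{-1/2})$. Since $\rho_*>\rho$, Lemma 4.2 gives property 1 with Λ = Λ₀+1 when M is large. We may also assume that all $\varepsilon_j\le1/2$.

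*The target.* Let $Z=Z_0\cdot(K,K-1,\dots,1)^T$ with $Z_0>\max(2\|y\|,\|Wz'\|)$. Put

$$\bar x=\begin{pmatrix}Z-Wz'\\ z'\end{pmatrix},\qquad\text{so that}\qquad A\bar x=\begin{pmatrix}Z\\ y\end{pmatrix}\quad\text{and}\quad\|\bar x\|_0=M .$$

Suppose that the first k < K columns have been selected. The inner product of the residual with column i, for k < i ≤ K, is $Z_i$. With any of the last Lm columns it is at most $\frac12Z_{k+1}+\|y\|<Z_{k+1}$ in absolute value. So the first K columns are selected in order, without ties.

The residual is then (0,y), and W plays no further part. The next $(L-L_0)m$ columns are therefore also selected in order, without ties. After that the residual is still non-zero, since $c_{L-L_0}>0$. Finally, (4.3) gives $(L-L_0)m\ge\lceil tM\rceil$ for large M. This proves property 2. □

*Proof of Corollary 1.4.* For $\mathcal Q(x)=\|Ax-A\bar x\|^2$ and S = M+⌈tM⌉ we can take $\rho_1^+=1$ and $\rho_S^-=1-\delta$. Then $C(\rho)=2/(1-\sqrt\delta)$.

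If t ≥ C(ρ), Theorem 1.2 gives $A(x(n)-\bar x)=0$ at n = ⌈tM⌉. The vector $x(n)-\bar x$ has at most S non-zero coordinates, so it is zero. If t < C(ρ), Theorem 1.3 supplies a counterexample. □

## References

1. K. Axiotis, M. Sviridenko, Sparse convex optimization via adaptively regularized hard thresholding. *J. Mach. Learn. Res.* 22:1–47 (2021).
2. E. J. Candès, T. Tao, Decoding by linear programming. *IEEE Trans. Inform. Theory* 51:4203–4215 (2005).
3. A. Cohen, W. Dahmen, R. DeVore, Orthogonal matching pursuit under the restricted isometry property. arXiv:1506.04779.
4. D. Drusvyatskiy, M. Fazel, S. Roy, An optimal first order method based on optimal quadratic averaging. *SIAM J. Optim.* 28:251–271 (2018).
5. D. Foster, H. Karloff, J. Thaler, Variable selection is hard. *COLT* (2015).
6. K. Jain, V. V. Vazirani, Approximation algorithms for metric facility location and k-median problems using the primal-dual schema and Lagrangian relaxation. *J. ACM* 48:274–296 (2001).
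7. H. Lin, V. Mirrokni, D. P. Woodruff, The condition-number barrier in sparse least squares. arXiv:2608.02588.
8. A. Lozano, T. Nowicki, G. Świrszcz, On the speed of convergence of *gen*-OMP algorithm under RIP conditions. IBM Research Report RC25552 (2015).
9. Yu. Nesterov, *Introductory Lectures on Convex Optimization*. Kluwer (2004).
10. M. Pilanci, M. J. Wainwright, L. El Ghaoui, Sparse learning via Boolean relaxations. *Math. Program.* 151:63–87 (2015).
11. S. Shalev-Shwartz, N. Srebro, T. Zhang, Trading accuracy for sparsity in optimization problems with sparsity constraints. *SIAM J. Optim.* 20:2807–2832 (2010).
12. R. Somani, C. Gupta, P. Jain, P. Netrapalli, Support recovery for orthogonal matching pursuit: upper and lower bounds. *NeurIPS* (2018).
13. J. Wang, B. Shim, Exact recovery of sparse signals using orthogonal matching pursuit: how many iterations do we need? arXiv:1211.4293.
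14. T. Zhang, Sparse recovery with orthogonal matching pursuit under RIP. *IEEE Trans. Inform. Theory* 57:6215–6221 (2011).
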